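# Minimax Testing of High-Dimensional Alpha in Conditional Factor Models: Beyond Sum-Type and Max-Type Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for detecting nonzero time-averaged alphas in a conditional factor model, given the factors. The rate holds for every number of assets, sample size, sparsity level, degree of smoothness and strength of cross-sectional dependence. It has infinitely many phases, indexed by the even cross-sectional moments of the alphas. In the phases where approximation bias dominates, Chebyshev polynomials give the sharp constant under Gaussian errors. We construct a test whose finite-sample size is controlled under sign symmetry of the errors, with no moment condition. For polynomially many assets and every smoothness other than 1/2, it attains the minimax rate without knowing the sparsity, the dependence or the noise level, even when the errors have no mean. Beyond the first phase, combinations of sum-type and max-type tests can miss this rate by a power of the dimension, and no fixed list of additional polynomial statistics repairs the loss in all phases.

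## 1 Introduction

A factor pricing model is judged by whether its alphas vanish (Gibbons et al., 1989). In current applications the number of assets $N$ may exceed the number of periods $T$, and returns have heavy tails. The number $s$ of mispriced assets is also unknown, so a test should work for both sparse and dense alternatives (Fan et al., 2015).

Over long samples, factor exposures change as well. Following Lewellen and Nagel (2006), Li and Yang (2011) and Ang and Kristensen (2012), one treats alphas and loadings as smooth functions of time and asks whether each alpha averages to zero.

Ma et al. (2020) gave a sum-type test of this hypothesis for large $N$. Ma et al. (2024) added a max-type test and combined the two, and Feng et al. (2026) extended the combination to serially dependent errors. Zhao (2023) and Zhao and Wang (2026) developed spatial-sign versions. The last paper sets the goal of a test that both adapts to sparsity and withstands heavy tails.

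Two things stand between these results and that goal. The theory of Zhao and Wang (2026) still assumes a sub-exponential radial variable, which excludes multivariate $t$ errors. More fundamentally, these papers give no benchmark for adaptivity. With constant coefficients, a sum and a maximum together are minimax up to a logarithm. The conditional literature carries this design over under assumptions that make the approximation bias negligible.

This paper supplies the benchmark and a test that attains it. Let the coefficients have Hölder exponent $r$ and constant $H$, let the errors have scale $\sigma$, and let $\Lambda\in[1,N]$ measure their cross-sectional dependence. Put
$$
b=HT^{-r},\qquad \tau=\sigma T^{-1/2},\qquad \omega=\sqrt{N\Lambda}/s .
$$
We show that the smallest detectable Euclidean norm of an $s$-sparse vector of average alphas has order
$$
\rho(s,\Lambda)=\sqrt s\,\min_{k=2,4,6,\dots}\Big\{\,b\,(N/s)^{1/k}+\tau\sqrt k\;\omega^{1/k}\Big\}.\tag{1}
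$$
The reason is that each average alpha is identified only up to an error of order $b$. These errors can imitate the low-order cross-sectional moments of a sparse signal. A test must pass to a moment that they cannot imitate, and higher moments are noisier.

We make three contributions.

First, we prove that no test improves on (1), and that (1) is attained under Gaussian errors for all values of the parameters. In the bias-dominated phases we also find the sharp constant.

Second, we construct a test that is valid in finite samples under sign symmetry alone. When $N$ is polynomial in $T$ and $r\ne1/2$, it attains (1) simultaneously for all $s$ and $\Lambda$, under a moment of arbitrarily small order.

Third, we show that once $N$ exceeds $T^{4r-2}$ by a power of $T$, where $r>1/2$, combining sum-type and max-type tests is polynomially suboptimal.

Section 2 presents the test and its optimality. Section 3 describes the phases and their consequences for combination tests. Section 4 discusses the scope of the results. The proofs are in the appendices.

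**Notations.** For a vector $x$, we write $\|x\|$ for its Euclidean norm, $\|x\|_1$ for its $\ell_1$ norm and $\|x\|_0$ for the size of its support. Its ordered absolute entries are $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$. A dot replaces a running index, as in $Y_{i\cdot}\in\mathbb R^T$ and $Y_{\cdot t}\in\mathbb R^N$. Positive constants $c,C$ may change between lines, and $x\asymp y$ means $cy\le x\le Cy$. The Chebyshev polynomial is $\mathrm{Ch}_k(\cos u)=\cos ku$, and $\mathrm{He}_k$ is the monic Hermite polynomial for $N(0,1)$.

## 2 Methodology

With $p\ge1$ observed factors $f_t$, returns follow
$$
Y_{it}=\alpha_i(t/T)+\beta_i(t/T)^\top f_t+\varepsilon_{it},\qquad i\le N,\quad t\le T.\tag{2}
$$
Let $\delta_i=T^{-1}\sum_t\alpha_i(t/T)$. The hypothesis is $H_0:\delta=(\delta_1,\dots,\delta_N)^\top=0$. Except in Proposition 2.1(i), all probabilities are conditional on the factors.

For $r>0$ let $\ell=\lceil r\rceil-1$. The Hölder seminorm of a function $\phi$ on $[0,1]$ is
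$$
[\phi]=\sup_{u\ne u'}|\phi^{(\ell)}(u)-\phi^{(\ell)}(u')|/|u-u'|^{r-\ell}.
$$
For a vector of functions we take the largest seminorm of its components. The test uses a given bound $[(\alpha_i,\beta_i)]\le H$.

### 2.1 Test procedure

For a set $G$ of consecutive dates starting at $t_G$, let
$$
z_t=(1,f_t^\top)^\top\otimes\big(1,\,t-t_G,\dots,(t-t_G)^\ell\big)^\top,\qquad t\in G.
$$
Fix $\lambda>0$. Starting from $t=1$, divide the dates into *cells*, closing a cell $G$ as soon as $\lambda_{\min}(\sum_{t\in G}z_tz_t^\top)\ge\lambda$. Append leftover dates to the last cell. Let $n$ be the number of cells.

Fix an odd integer $g$. When $gJ\le n$, Algorithm 1 produces $J$ estimates of $\delta$ from disjoint sets of dates. We call them *replicates*.

> **Algorithm 1. Replicate estimates of the average alphas**
>
> 1. Group the cells into *windows* $I$ of $gJ$ consecutive cells, appending leftover cells to the last window. In each window, assign $g$ of the first $gJ$ cells to each replicate.
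> 2. In each assigned cell $G\subset I$, regress $Y_{it}$ on $z_t$. The first $\ell+1$ coefficients give a polynomial estimate of $\alpha_i$.
> 3. Average that polynomial over all dates of $I$. The result is $\sum_{t\in G}w_tY_{it}$, with weights depending only on the factors.
> 4. Let $A_{iIj}$ be the median of these $g$ values for replicate $j$, and set $X_{ij}=\sum_I(|I|/T)A_{iIj}$.

The approximation error of each replicate is bounded by the computable number
$$
B=H\sum_I(|I|/T)^{1+r}\Big\{1+\max_{G\subset I}\sum_{t\in G}|w_t|(1+\|f_t\|_1)\Big\},\tag{3}
$$
where the maximum is over assigned cells.

Fix a level $\gamma\in(0,1)$. The test has several components, each of which runs Algorithm 1 with its own $J$ and $B$.

*Order-statistic component.* For $x\in\mathbb R^N$ and $y\ge0$, put
$$
\mathcal M(x;y)=\max_{j\le N}\frac{(|x|_{(j)}-y)_+}{\sqrt{\log(eN/j)}}.
$$
Take $M_0=\lceil\log_2(2/\gamma)\rceil$ and $J=2M_0$. Reject if
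$$
\mathcal M(X_{\cdot,2m-1}+X_{\cdot,2m};6B)>\mathcal M(X_{\cdot,2m-1}-X_{\cdot,2m};2B)\quad\text{for all }m\le M_0.\tag{4}
$$

*Product component of order $k=2,4,\dots$.* Take $M_k=\lceil2^k\log(2^k/\gamma)\rceil$ and $J=kM_k+1$. Rank the assets by decreasing $|X_{iJ}|$, breaking ties by index, and let $W_i=(N/\mathrm{rank}_i)^{1/4}$. Reject if
$$
S_{km}:=\sum_{i=1}^NW_i\prod_{j=(m-1)k+1}^{mk}X_{ij}>B^k\sum_{i=1}^NW_i\quad\text{for all }m\le M_k.\tag{5}
$$

We reject $H_0$ if any component with $gJ\le n$ rejects. We call this the conditional replicate-product (CRP) test. It uses no estimate of scale or covariance.

### 2.2 Related works

The HDA statistic of Ma et al. (2020) and the CSS statistic of Zhao (2023) are quadratic forms in spline residuals and in their spatial signs, respectively. Both depend on returns only through the inner products $Y_{\cdot t}^\top Y_{\cdot u}$. The MNT statistic of Ma et al. (2024) is a maximum of single-asset statistics. Zhao and Wang (2026) combine CSS with a spatial-median maximum, CSM, by the Cauchy rule of Liu and Xie (2020). With $L\le T$ splines and an error covariance with bounded eigenvalues, their Condition (C7) requires $TL^{-2r}\sqrt N\to0$. This forces $N=o(T^{4r-2})$, which lies in the first phase of (1).

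For $b=0$ and $\Lambda=1$, formula (1) is the classical sparse detection rate (Baraud, 2002; Collier et al., 2017). Carpentier and Verzelen (2019) showed that an unknown noise variance forces a move from the second moment to the fourth. This is the closest precedent for the phases found here. Ingster (2001) and Kania et al. (2025) test a ball around the origin, with the null and the alternative measured in the same norm. Here the uncertainty is a cube and the alternative is sparse. Our lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019).

Higher-order statistics were studied by He et al. (2021) and, for constant alphas, by Zhao et al. (2026). Shu and Zhu (2026) show that each order can be indispensable against particular alternatives. In our problem the order changes the minimax exponent.

Gungor and Luger (2013) gave a distribution-free finite-sample alpha test for constant coefficients. Our calibration draws on inference from symmetric group estimates (Canay et al., 2017; Kuchibhotla et al., 2024). Our treatment of bias follows Donoho (1994) and Armstrong and Kolesár (2018).

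### 2.3 Theoretical results

We use the following conditions.

- **(C1)** $[(\alpha_i,\beta_i)]\le H$ for every $i$.
- **(C2)** There is at least one cell, $\max_t\|f_t\|\le K$, and $\sum_G\exp(|G|/K)\le KT$.
- **(C3)** The law of $(\pm\varepsilon_{\cdot1},\dots,\pm\varepsilon_{\cdot T})$ is the same for every fixed choice of signs.
- **(C4)** The vectors $\varepsilon_{\cdot t}$ are independent, and $E|\varepsilon_{it}|^\nu\le\sigma^\nu$ for a fixed $\nu\in(0,2]$.
- **(C5)** For each odd $h:\mathbb R^T\to\mathbb R$ such that all $h(\varepsilon_{i\cdot})$ are square integrable, the covariance matrix of $(h(\varepsilon_{i\cdot}))_{i\le N}$ has largest eigenvalue at most $\Lambda\max_i\operatorname{Var}h(\varepsilon_{i\cdot})$.

**Remark 2.1.** Condition (C1) allows every $r>0$. Some bound $H$ is unavoidable, because without one $\delta$ is not identified (see Lemma 2). Condition (C3) permits latent factors and symmetric GARCH dynamics. Condition (C4) permits Cauchy errors and heteroskedasticity. Condition (C5) always holds with $\Lambda=N$. It also holds if each error series is independent of all but $\Lambda-1$ of the others.

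**Proposition 2.1.** *(i) Suppose the factors are bounded and $\operatorname{Cov}(f_t\mid f_1,\dots,f_{t-1})\succeq c\mathbf I_p$. Then for a sufficiently large constant $K$, (C2) holds with probability at least $1-C/T$.*

*(ii) Let $\xi_{\cdot t}$ be i.i.d. $N(0,\mathbf R)$, where $\mathbf R$ is a correlation matrix, and let $V$ be independent of them. If $\varepsilon_{it}=F_{it}(V,\xi_{it})$ with $F_{it}$ odd in its last argument, then (C3) and (C5) hold with $\Lambda=\lambda_{\max}(\mathbf R)$.*

Part (ii) covers multivariate $t$ laws, normal scale mixtures and Gaussian copulas with symmetric margins. Our first theorem needs only two of the five conditions.

**Theorem 1.** *Under (C1), (C3) and $H_0$, the CRP test rejects with probability at most $\gamma$, for all $N$, $T$ and factor paths.*

To state the power, let $\psi_k(\omega)=\omega^{1/k}$ for $\omega\le1$ and $\psi_k(\omega)=\sqrt{\log(e\omega)}$ for $\omega>1$.

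**Theorem 2.** *Assume (C1)–(C5), $N\le T^A$ and $\nu(g+1)>4(A+1)$. Fix $\eta\in(0,1)$ and an even $k_0\ge2$. There is $C_1$, depending only on $p,r,K,\lambda,\nu,A,g,\gamma,\eta,k_0$, such that for $T\ge C_1$ the CRP test has power at least $1-\eta$ whenever $\|\delta\|_0\le s$ and*
$$
\frac{\|\delta\|}{\sqrt s}\ge C_1\min\Big[\,b+\tau\sqrt{\log(eN/s)},\ \min_{k=2,4,\dots,k_0}\big\{b(N/s)^{1/k}+\tau\psi_k(\omega)\big\}\Big].\tag{6}
$$

Let $\mathcal E(\Lambda)$ be the class of error laws satisfying (C3)–(C5). Let $\mathcal G(\Lambda)$ be the subclass in which the $\varepsilon_{\cdot t}$ are i.i.d. $N(0,\sigma^2\mathbf R)$, for a correlation matrix with $\lambda_{\max}(\mathbf R)\le\Lambda$. A test has *level $\gamma$* on a class if it rejects with probability at most $\gamma$ for every law in the class and all coefficients satisfying (C1) and $H_0$. Alternatives are always required to satisfy (C1).

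**Theorem 3.** *Assume (C2) and fix $\eta\in(0,1)$. There are $c,C$, depending only on $p,r,K,\lambda,\gamma,\eta$, such that the following hold for all $N,T,H,\sigma$ and all $1\le s,\Lambda\le N$.*

*(i) Every test of level $\gamma$ on $\mathcal G(\Lambda)$ has power at most $\gamma+\eta$ for some law in $\mathcal G(\Lambda)$ and some alternative with $\|\delta\|_0\le s$ and $\|\delta\|\ge c\rho(s,\Lambda)$.*

*(ii) Some test of level $\gamma$ on $\mathcal G(\Lambda)$ has power at least $1-\eta$ on that class whenever $\|\delta\|_0\le s$ and $\|\delta\|\ge C\rho(s,\Lambda)$.*

The test in (ii) uses Gaussianity and the values of $s$, $\Lambda$ and $\sigma$. The CRP test needs none of these.

**Corollary 1.** *Fix $r\ne1/2$, $H$, $\sigma$, $\nu$ and $A>0$, choose $g$ as in Theorem 2, and let $\gamma+\eta<1$. Assume (C2), $N\le T^A$ and $T$ large. On $\mathcal E(\Lambda)$, the smallest separation at which a level-$\gamma$ test has power $1-\eta$ against all $s$-sparse alternatives is of order $\rho(s,\Lambda)$. The CRP test attains this order simultaneously for all $s$ and $\Lambda$.*

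At $r=1/2$, (6) shows that the CRP test loses at most a factor $\sqrt{\log(eN/s)}$.

## 3 Detection boundary and combination tests

To read (1), fix $H$, $\sigma$ and $r>1/2$, and take $\Lambda=1$. The bias term of order $k$ dominates the noise term when $N$ exceeds $T^{k(2r-1)}$. For $N\le T^{4r-2}$ the rate is that of a constant-coefficient model. For even $k\ge2$ and $s\ge\sqrt N$,
$$
\rho(s,1)\asymp\sqrt s\,\min\Big\{T^{-r}\Big(\frac Ns\Big)^{1/k},\ T^{-1/2}\Big(\frac{\sqrt N}s\Big)^{1/(k+2)}\Big\}
\quad\text{if }T^{k(2r-1)}\le N\le T^{(k+2)(2r-1)}.\tag{7}
$$
Thus every even order is optimal in some region. When $N=T$, the transitions occur at $r=3/4,\,5/8,\,7/12,\dots$, and they accumulate at $1/2$.

Where the first term of (7) is the smaller, the boundary is sharp. For $\phi=(\alpha,\beta)$, write $\mu_t(\phi)=\alpha(t/T)+\beta(t/T)^\top f_t$ and $\delta(\phi)=T^{-1}\sum_t\alpha(t/T)$. Define
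$$
b_*=\sup\{\delta(\phi):[\phi]\le H,\ \mu_t(\phi)=0\text{ for all }t\}.
$$
This is the largest average alpha that leaves no trace in returns. Lemma 2 shows that $b_*\asymp b$.

**Theorem 4.** *Fix an even $k\ge2$ and put*
$$
a_*=\frac{b_*}{2}\Big(\frac{4N}{s}\Big)^{1/k}.
$$
*Consider a sequence of problems with errors in $\mathcal G(1)$, satisfying (C2) with fixed $K$, such that*
$$
s/N\to0,\qquad \sqrt N(b/\tau)^k\to\infty,\qquad s(a_*/\tau)^{k+2}/\sqrt N\to0.
$$
*Fix $x\in(0,1)$. There are tests with size tending to zero and power tending to one uniformly over $\|\delta\|_0\le s$, $\|\delta\|\ge(1+x)\sqrt s\,a_*$. Every level-$\gamma$ test has power at most $\gamma+o(1)$ at some alternative with $\|\delta\|_0\le s$, $\|\delta\|\ge(1-x)\sqrt s\,a_*$.*

We now turn to combination tests. Fix an even $k\ge2$ and consider three kinds of component, each allowed to depend on the factors:

- **(a)** any test that uses returns only through the products $Y_{\cdot t}^\top Y_{\cdot u}$;
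- **(b)** a test that rejects when $\max_iF(Y_{i\cdot})$ exceeds a critical value, for any function $F$;
- **(c)** a test that rejects when $\sum_iP(Y_{i\cdot})$ exceeds a critical value, for a polynomial $P$ of degree at most $k+1$.

HDA and CSS are of kind (a), and MNT is of kind (b). Unstudentized $L_q$ U-statistics of even order $q\le k$ are of kind (c). The CSM statistic couples assets through their norms and is not formally covered.

**Theorem 5.** *Assume (C2), errors in $\mathcal G(1)$, $s\to\infty$ and $s\le N^{1-\vartheta}$ for a fixed $\vartheta\in(0,1)$. Take a fixed number of tests of kinds (a)–(c), with fixed levels $\gamma_j<1$. There is an $s$-sparse alternative with*
$$
\|\delta\|\ge c\sqrt s\,\min\{b(N/s)^{1/k},\ \tau/\log N\}\tag{8}
$$
*at which the probability that any of them rejects is at most $\sum_j\gamma_j+o(1)$.*

A Cauchy combination at level $\gamma<1/2$, truncated or not, rejects only if one of its $p$-values is at most $\gamma$. A combination of valid sum-type and max-type $p$-values therefore has power at most $2\gamma+o(1)$ at (8), with $k=2$.

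To see the size of the loss, let $N=T^A$ with $A>k(2r-1)$, and let $s=N^{1-\vartheta}$ with $k(2r-1)/(2A)\le\vartheta<1/2$. Then (8) has order $\sqrt s\,\tau/\log N$, while (7) is smaller by a power of $N$. For example, take $N=T$, $r=5/8$ and $s=N^{3/4}$. The CRP test detects alphas of size $CT^{-9/16}$, whereas such a combination misses alphas of size $cT^{-1/2}/\log T$. Since $k$ is arbitrary, no bound on the degree in (c) suffices for all phases.

## 4 Conclusion

Formula (1) gives the detection limit for average alphas. Under symmetry, and in the range of Corollary 1, heavy tails and ignorance of the sparsity and dependence cost only constants. Time variation in the loadings changes the rate and the form of the optimal test.

The results concern inference conditional on the factors, uniformly over the Hölder class. The least favorable loadings move with the factors. If the factors are known to be i.i.d. and unrelated to the coefficients, and only unconditional validity is required, the problem is different and faster rates may be possible. The constants of the CRP test are large: at $\gamma=0.05$ its quadratic component already uses 37 replicates. We make no claim about its power at usual sample sizes.

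## Appendix A: Auxiliary results

A window contains fewer than $2gJ$ cells. Hence (C2) gives, for each fixed $m\ge1$,
$$
\sum_G|G|^m\le CT,\qquad\sum_I|I|^m\le CT,\qquad n\ge T^2\Big/\sum_G|G|^2\ge cT.\tag{A.1}
$$

### A.1 Proof of Proposition 2.1

(i) Extend the factors beyond $T$ with the same properties, and let $n_1,n_2,\dots$ be the successive cell lengths. Put $x_t=(1,f_t^\top)^\top$ and $u_j=(1,j/m,\dots,(j/m)^\ell)^\top$. For a cell starting at $t_0$, consider
$$
\mathbf Q_m=m^{-1}\sum_{j=0}^{m-1}x_{t_0+j}x_{t_0+j}^\top\otimes u_ju_j^\top.
$$
Replacing each summand by its conditional expectation gives a matrix $\succeq c\mathbf I$ for large $m$. Azuma's inequality, applied entrywise, gives $\lambda_{\min}(\mathbf Q_m)\ge c/2$ except with conditional probability $Ce^{-cm}$. Also $\lambda_{\min}(\sum z_tz_t^\top)\ge m\lambda_{\min}(\mathbf Q_m)$ over these $m$ dates. Therefore $P(n_j>m\mid\text{past})\le Ce^{-cm}$.

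For large $K$ it follows that $E(e^{4n_j/K}\mid\text{past})\le2$. Chebyshev's inequality for martingales gives $\sum_{j\le T+1}e^{2n_j/K}\le3(T+1)$ with probability at least $1-C/T$. The bound $e^{(u+v)/K}\le e^{2u/K}+e^{2v/K}$ handles the leftover dates. Finally, $P(n_1>T)\le Ce^{-cT}$.

(ii) Expand square-integrable functions $h_i(\xi_{i\cdot})$ in the orthonormal Hermite basis, with coefficients $c_{i\mathbf m}$. Then
$$
\operatorname{Var}\sum_ih_i(\xi_{i\cdot})=\sum_{\mathbf m\ne0}\sum_{i,l}c_{i\mathbf m}c_{l\mathbf m}R_{il}^{|\mathbf m|}\le\lambda_{\max}(\mathbf R)\sum_i\operatorname{Var}h_i(\xi_{i\cdot}).\tag{A.2}
$$
The inequality holds because entrywise multiplication by a correlation matrix does not increase the largest eigenvalue; see also Guo and Zhang (2022). Given $V$, an odd function of $\varepsilon_{i\cdot}$ is odd in $\xi_{i\cdot}$ and so has conditional mean zero. Applying (A.2) given $V$ and taking expectations yields (C5). Condition (C3) is immediate. ∎

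### A.2 The replicates

Let $Z_{ij}$ be the output of Algorithm 1 when it is applied to the errors alone.

**Lemma 1.** *Fix $g$ and $J$.*

*(i) Under (C1), $X_{ij}=\delta_i+Z_{ij}+e_{ij}$ with $|e_{ij}|\le B$ for every value of the errors.*

*(ii) Under (C2), $B\le Cb$. If $g=1$, then $X_{ij}$ is linear in $Y_{i\cdot}$, with a weight vector of norm at most $CT^{-1/2}$.*

*(iii) Under the assumptions of Theorem 2, the replicates are independent, $EZ_{ij}=0$, and*
$$
EZ_{ij}^2\le C\tau^2,\qquad\lambda_{\max}\{\operatorname{Cov}(Z_{\cdot j})\}\le C\Lambda\tau^2,\qquad P\{\mathcal M(Z_{\cdot j};0)>x\tau\}\le Cx^{-2}.
$$

*Proof.* (i) On a window $I$, each coefficient function is within $H(|I|/T)^r$ of its Taylor polynomial of degree $\ell$. The cell regressions reproduce polynomials exactly. So, without noise, each cell estimate differs from the average of $\alpha_i$ over $I$ by at most $H(|I|/T)^r$ times the expression in braces in (3). The median commutes with translations and is 1-Lipschitz in the maximum norm. Summing over windows proves (i).

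(ii) The weights of a cell satisfy $\sum_{t\in G}w_t^2=v^\top(\sum_{t\in G}z_tz_t^\top)^{-1}v$. The nonzero entries of $v$ are the averages over $I$ of $(t-t_G)^m$ for $m\le\ell$. Thus $\sum_{t\in G}|w_t|\le C|I|^{\ell+1}$, and (A.1) gives both claims.

(iii) Let $\sigma_I=C\sigma|I|^{\ell+1+1/\nu}$. A union bound gives $P(|\sum_{t\in G}w_t\varepsilon_{it}|>x\sigma_I)\le x^{-\nu}$. The median of $g$ independent such variables exceeds $x\sigma_I$ in absolute value with probability at most $2^gx^{-\nu(g+1)/2}$. For $q=2A+2<\nu(g+1)/2$, its $L^q$ norm is therefore at most $C\sigma_I$.

By (A.1), $Z_{ij}=\sum_I\zeta_I$ is a sum of independent symmetric variables with
$$
\sum_IE\zeta_I^2\le C\tau^2,\qquad\sum_IE|\zeta_I|^q\le C\tau^qT^{1-q/2}\le C\tau^q/N.
$$
As $Z_{ij}$ is an odd function of $\varepsilon_{i\cdot}$, (C5) gives the covariance bound.

The Fuk–Nagaev inequality (Nagaev, 1979) states that independent centered variables satisfy
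$$
P\Big(\Big|\sum\zeta_I\Big|>y\Big)\le C_qy^{-q}\sum E|\zeta_I|^q+2\exp\Big(-c_qy^2\Big/\sum E\zeta_I^2\Big).
$$
Applying Markov's inequality to the number of exceedances, we get
$$
P\big\{|Z_{\cdot j}|_{(m)}>x\tau\sqrt{\log(eN/m)}\big\}\le Cx^{-q}/m+2(N/m)(eN/m)^{-cx^2}.
$$
For large $x$, the sum of this bound over $m=1,2,4,\dots$ is at most $Cx^{-2}$. Monotonicity extends the bound to all $m$ at the cost of a factor $\sqrt2$ in $x$. ∎

### A.3 Identification

Let $\varphi$ be smooth and supported in $(-1/2,1/2)$, with $\varphi(0)=1$. Any values $y_1,\dots,y_T$ are interpolated at the points $t/T$ by
$$
\phi_y(u)=\sum_ty_t\varphi(Tu-t),\qquad[\phi_y]\le CT^r\max_t|y_t|.\tag{A.3}
$$

**Lemma 2.** *Under (C2), $b_*\asymp b$. If $\theta,\delta\in\mathbb R^N$ satisfy $\max_i|\theta_i-\delta_i|<b_*$, there are coefficients satisfying (C1), with average alphas $\delta$, for which $Y_{it}=\theta_i+\varepsilon_{it}$.*

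*Proof.* Use (A.3) to interpolate $\beta(t/T)=-cbf_t$ and $\alpha(t/T)=cb\|f_t\|^2$. For small $c$ the seminorm is at most $H$, and $\mu_t=0$ for all $t$. Each cell has $\sum_{t\in G}\|f_t\|^2\ge\lambda$, so the average alpha is at least $cb\lambda n/T$. By (A.1), $b_*\ge cb$. Lemma 1 with $g=J=1$ and zero errors gives $b_*\le Cb$.

Now choose $\phi$ in the set defining $b_*$ with $\delta(\phi)>\max_i|\theta_i-\delta_i|$. Give asset $i$ the coefficients $(\theta_i,0)+(\delta_i-\theta_i)\phi/\delta(\phi)$. ∎

### A.4 Two priors

**Lemma 3.** *Let $a>b_0>0$, let $k\ge0$ be even, and let $\varpi\in(0,1)$ satisfy*
$$
\varpi_0:=1-\varpi\{1+\mathrm{Ch}_k(a/b_0)\}/2>0.
$$
*There are symmetric laws $\pi_0,\pi_1$ with equal moments up to order $k+1$, such that $\pi_0$ is supported on $[-b_0,b_0]$, while $\pi_1$ puts mass $\varpi$ on $\{\pm a\}$ and the rest on $[-b_0,b_0]$. Their convolutions $P_0,P_1$ with $N(0,\tau^2)$ satisfy*
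$$
\chi^2(P_1,P_0)\le\frac{\varpi^2}{\varpi_0}\sum_{m=k+2,k+4,\dots}\frac{(2a/\tau)^{2m}}{m!}.\tag{A.4}
$$

*Proof.* Take the nodes $x_j=b_0\cos(j\pi/k)$ for $0\le j\le k$, or the single node $0$ if $k=0$. Let $l_j$ be the $j$th Lagrange basis polynomial evaluated at $a$. Then $\sum_jl_jx_j^m=a^m$ for $m\le k$. The sign of $l_j$ is $(-1)^j=\mathrm{Ch}_k(x_j/b_0)$. Hence
$$
\sum_jl_j=1,\qquad\sum_j|l_j|=\mathrm{Ch}_k(a/b_0)\le(2a/b_0)^k.
$$
Let $\pi_0$ put mass $\varpi(l_j)_+$ at $x_j$. Let $\pi_1$ put mass $\varpi(-l_j)_+$ at $x_j$ and mass $\varpi$ at $a$. Add mass $\varpi_0$ at zero to each, and symmetrize both. These are probability laws.

Their moment differences $\Delta_m$ vanish for odd $m$ and for $m\le k$. For the remaining $m$,
$$
|\Delta_m|\le\varpi\{a^m+(2a/b_0)^kb_0^m\}\le\varpi(2a)^m.
$$
Since $P_0\ge\varpi_0N(0,\tau^2)$, the Hermite expansion of the Gaussian likelihood ratio gives $\chi^2(P_1,P_0)\le\varpi_0^{-1}\sum_m\Delta_m^2/(\tau^{2m}m!)$. ∎

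We always use Lemma 3 with $b_0<b_*$, errors in $\mathcal G(1)$, and $Y_{it}=\theta_i+\varepsilon_{it}$ with i.i.d. $\theta_i$. By Lemma 2, every draw from $\pi_0$ is produced by a null. Every draw from $\pi_1$ is produced by coefficients with $\delta_i=\theta_i\mathbf 1\{|\theta_i|=a\}$, so $\|\delta\|_0$ is binomial $(N,\varpi)$. The time averages of returns are sufficient for $\theta$. The total variation distance between the two mixtures is therefore at most
$$
\big[\exp\{N\chi^2(P_1,P_0)\}-1\big]^{1/2}.\tag{A.5}
$$

### A.5 Weights with almost minimal bias

**Lemma 4.** *Under (C2), for each $\eta>0$ there is $w\in\mathbb R^T$ with $\|w\|\le C_\eta T^{-1/2}$ such that $|\sum_tw_t\mu_t(\phi)-\delta(\phi)|\le(1+\eta)b_*$ whenever $[\phi]\le H$.*

*Proof.* Rescale time to $[0,T]$, so that the seminorm becomes $\langle\phi\rangle=T^{-r}[\phi]$. Put $c_*=b_*/b\asymp1$ and $\|\mu\|_T^2=T^{-1}\sum_t\mu_t^2$. It suffices to prove
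$$
|\delta(\phi)|\le(1+\eta)c_*\langle\phi\rangle+C_\eta\|\mu(\phi)\|_T.\tag{A.6}
$$
Indeed, by the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals dominated by them separately. The second has the form $\sum_tw_t\mu_t(\phi)$ with $\|w\|\le C_\eta T^{-1/2}$.

Lemma 1 with $g=J=1$ gives $|\delta(\phi)|\le C\langle\phi\rangle+C\|\mu\|_T$. For fixed $\zeta>0$, this proves (A.6) when $\|\mu\|_T\ge\zeta\langle\phi\rangle$. We may thus assume $\langle\phi\rangle=1$ and $\|\mu\|_T<\zeta$, with $\zeta$ small. We modify $\phi$ so that $\mu$ vanishes.

Let $\|\mu\|_G^2=\sum_{t\in G}\mu_t^2$. By the eigenvalue bound on a cell, the Taylor coefficients of $\phi$ at $t_G$ have norm at most $C(\|\mu\|_G+|G|^{r+1/2})$. So on $\bar G=[t_G-1,\max G]$, all derivatives of orders $0,\dots,\ell$ are bounded by
$$
U_G=C|G|^{2r+1}(1+\|\mu\|_G).
$$
Call $G$ bad if $|G|>K\log(1/\zeta)$ or $\|\mu\|_G>\sqrt\zeta$. There are at most $(K+1)\zeta T$ bad cells. On the others, $U_G\le U:=C\log^{2r+1}(1/\zeta)$.

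Let $E$ be the union of the bad intervals $\bar G$, and let $\varrho=\zeta^{-1/2}$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ within distance $\varrho$ of $E$ and to $1$ beyond distance $3\varrho$, with $|\chi^{(j)}|\le C\varrho^{-j}$ for $j\le\ell+1$. We claim
$$
\langle\chi\phi\rangle\le1+CU\varrho^{-(r-\ell)}.
$$
For points with $|x-y|\ge\varrho$, use $|(\chi\phi)^{(\ell)}|\le CU$. If $|x-y|<\varrho$ and $[x,y]$ meets $E$, then $\chi$ vanishes near both points. In the remaining case, Leibniz's rule bounds the increment of $(\chi\phi)^{(\ell)}$ by $|x-y|^{r-\ell}+CU|x-y|/\varrho$. This proves the claim.

Next, $|\mu_t(\chi\phi)|\le\sqrt\zeta$ for every $t$. Subtracting the interpolant (A.3) of these values from $\chi\alpha$ makes $\mu$ vanish. By the definition of $b_*$,
$$
|\delta(\chi\phi)|\le c_*\{1+CU\varrho^{-(r-\ell)}+C\sqrt\zeta\}+\sqrt\zeta.
$$
At most $C\varrho\zeta T=C\sqrt\zeta\,T$ cells meet $\{\chi<1\}$. Hölder's inequality and (A.1) give
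$$
|\delta(\phi-\chi\phi)|\le\frac CT(\sqrt\zeta\,T)^{1/4}\Big(\sum_G|G|^{8r+8}\Big)^{1/4}\Big(\sum_G(1+\|\mu\|_G)^2\Big)^{1/2}\le C\zeta^{1/8}.
$$
For small enough $\zeta$, these two bounds give $|\delta(\phi)|\le(1+\eta)c_*$. ∎

## Appendix B: Proofs of the main results

### B.1 Proof of Theorem 1

By (C3), changing the sign of all errors in the cells of a replicate preserves their joint law. For each fixed value of the errors, it therefore suffices to bound the fraction of sign changes that lead to rejection.

Under $H_0$, Lemma 1(i) shows that (4) implies
$$
\mathcal M(Z_{\cdot,2m-1}+Z_{\cdot,2m};4B)>\mathcal M(Z_{\cdot,2m-1}-Z_{\cdot,2m};4B)\quad\text{for all }m\le M_0.
$$
Changing the sign of replicate $2m$ exchanges the two sides of the $m$th inequality. So at most one of $2^{M_0}$ sign patterns satisfies them all. This component has size at most $\gamma/2$.

For the component of order $k$, leave the last replicate unchanged, which fixes $W$. The average of $X_{ij}$ over the two signs of replicate $j$ lies in $[-B,B]$, because $Z_{ij}$ cancels. The average of $S_{km}$ over its $2^k$ sign patterns is thus at most $B^k\sum_iW_i$. At least one pattern violates the $m$th inequality in (5). Different values of $m$ use disjoint replicates, so the size is at most $(1-2^{-k})^{M_k}\le\gamma2^{-k}$.

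The total is at most $\gamma/2+\gamma/3$. ∎

### B.2 Proof of Theorem 2

Write $a=\|\delta\|/\sqrt s$. The constants $c,C$ below do not depend on $C_1$. By (A.1), the order-statistic component and all product components with $k\le k_0$ are available for large $T$.

*Step 1: the order-statistic component.* Suppose
$$
a\ge(C_1/2)\{b+\tau\sqrt{\log(eN/s)}\}.\tag{B.1}
$$
For any vectors, $|u+v|_{(j)}\le|u|_{(\lceil j/2\rceil)}+|v|_{(\lceil j/2\rceil)}$. By Lemma 1(iii), there is thus a constant $x$ such that, with probability at least $1-\eta$, all the quantities $\mathcal M(Z_{\cdot,2m-1}\pm Z_{\cdot,2m};0)$ are at most $x\tau$.

On this event the right side of (4) is at most $x\tau$. If (4) fails for some $m$, then
$$
|X_{\cdot,2m-1}+X_{\cdot,2m}|_{(j)}\le6B+x\tau\sqrt{\log(eN/j)}\quad\text{for all }j.
$$
Take Euclidean norms on the support of $\delta$, and use $\sum_{j\le s}\log(eN/j)\le2s\log(eN/s)$. This gives $2a\le8B+2x\tau\sqrt{2\log(eN/s)}$, which contradicts (B.1) for large $C_1$.

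*Step 2: a product component, given its weights.* Fix $k\le k_0$ and condition on the last replicate. The weights satisfy $W_i\ge1$ and $\sum W_i\le\sum W_i^2\le2N$. Put
$$
D=\sum_iW_i\delta_i^k,\qquad\Theta=Nb^k+\sqrt{N\Lambda}\,\tau^k,\qquad L=(D/\Theta)^{1/k}.
$$
We show that for $L\ge1$ the component fails to reject with conditional probability at most $C/L$. Since $M_k$ is a constant, it suffices to treat $m=1$.

Let $U_{ij}=\delta_i+e_{ij}$. Considering separately $|\delta_i|\ge2B$ and $|\delta_i|<2B$, and using that $k$ is even, we find
$$
\prod_{j\le k}U_{ij}\ge2^{-k}\delta_i^k-2(3B)^k.
$$
By telescoping,
$$
\prod_{j\le k}X_{ij}-\prod_{j\le k}U_{ij}=\sum_{j\le k}Z_{ij}Q_{ij},\qquad Q_{ij}=\prod_{l<j}U_{il}\prod_{j<l\le k}X_{il}.
$$
The vector $Q_{\cdot j}$ is independent of $Z_{\cdot j}$, and $EQ_{ij}^2\le\{|\delta_i|+C(b+\tau)\}^{2k-2}$.

Let $\mathcal A=\{i:|\delta_i|\le L(b+\tau)\}$. The covariance bound of Lemma 1 and $\Lambda\le N$ give
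$$
E\Big|\sum_{i\in\mathcal A}W_iZ_{ij}Q_{ij}\Big|\le C\sqrt{N\Lambda}\,\tau\{L(b+\tau)\}^{k-1}\le CL^{k-1}\Theta=CD/L.
$$
For the other assets, the triangle inequality gives
$$
E\Big|\sum_{i\notin\mathcal A}W_iZ_{ij}Q_{ij}\Big|\le C\tau\sum_{i\notin\mathcal A}W_i|\delta_i|^{k-1}\le CD/L.
$$
Hence $S_{k1}-B^k\sum W_i\ge(2^{-k}-CL^{-k})D-|\Delta|$, where $E|\Delta|\le CD/L$. Markov's inequality proves the assertion.

*Step 3: $L$ is large.* If (B.1) fails, then (6) gives $a\ge C_1\{b(N/s)^{1/k}+\tau\psi_k(\omega)\}$ for some $k\le k_0$. By Hölder's inequality,
$$
D\ge sa^k\ge C_1^kNb^k.
$$
If $\omega\le1$, we also have $sa^k\ge C_1^ks\omega\tau^k=C_1^k\sqrt{N\Lambda}\,\tau^k$. So $L\ge cC_1$, and Step 2 applies.

Let $\omega>1$. If $N/s\le\omega^4$, then $\log(eN/s)\le4\log(e\omega)$ and (B.1) holds. Otherwise put $m=\lceil N/\omega^4\rceil$. Then
$$
s\le m\le2N/\omega^4,\qquad\log(eN/m)\le4\log(e\omega).
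$$
By Lemma 1(iii), $|Z_{\cdot J}|_{(m)}<a/8$ except with probability $C/C_1^2$.

Let $\mathcal S=\{i:|\delta_i|\ge a/2,\ |Z_{iJ}|\le a/8\}$. The assets with $|\delta_i|\ge a/2$ carry at least three quarters of $\|\delta\|^2$, and $P(|Z_{iJ}|>a/8)\le C/C_1^2$. By Markov's inequality, $\sum_{i\in\mathcal S}\delta_i^2\ge sa^2/2$ except with probability $C/C_1^2$.

Suppose both events hold, and take $C_1$ so large that $B\le a/8$. Every $i\in\mathcal S$ has $|X_{iJ}|\ge a/4$. Fewer than $m$ assets outside the support of $\delta$ have this property. Hence each $i\in\mathcal S$ has rank at most $s+m\le4N/\omega^4$, so $W_i\ge\omega/\sqrt2$. It follows that
$$
D\ge c\,\omega sa^k\ge cC_1^k\sqrt{N\Lambda}\,\tau^k.
$$
Again $L\ge cC_1$. Taking $C_1$ large completes the proof. ∎

### B.3 Proof of Theorem 3

*Lower bound for $\Lambda=1$.* Put $b_0=b_*/2$. By Lemma 2, a constant alpha vector with entries in $[-b_0,b_0]$ produces the same returns as a null.

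First let $s<16/\eta$. Taking $k\asymp\log(eN)$ gives $\rho\le C\{b+\tau\sqrt{\log(eN)}\}$. The preceding observation gives the lower bound $cb$. For the other term, give one uniformly chosen asset the constant alpha $a=\tau\sqrt{\log(1+\eta^2N)}$. The $\chi^2$ divergence from zero coefficients is $(e^{a^2/\tau^2}-1)/N=\eta^2$, which proves this case.

Now let $s\ge16/\eta$. Put $\varpi=s/(2N)$ and
$$
a_0=\min_{m=2,4,\dots}\max\big\{b_0\varpi^{-1/m},\ \tau\sqrt m\,(\varpi\sqrt N)^{-1/m}\big\},\qquad a=c_0a_0,
$$
where $c_0\le1/4$ is small. Then $\sqrt s\,a_0\ge c\rho$. If $a\le b_0$, the first observation suffices.

Otherwise let $k\ge0$ be the largest even integer with $\varpi(a_0/b_0)^k\le1$. Then $\varpi\,\mathrm{Ch}_k(a/b_0)\le1/2$, so Lemma 3 applies with $\varpi_0\ge1/2$. For every even $m\ge k+2$ we have $a_0>b_0\varpi^{-1/m}$. The definition of $a_0$ then forces $a_0\le\tau\sqrt m(\varpi\sqrt N)^{-1/m}$. Since $m^m/m!\le e^m$, (A.4) gives
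$$
N\chi^2(P_1,P_0)\le2\sum_{m\ge2}(4ec_0^2)^m.
$$
For small $c_0$, the distance (A.5) is at most $\eta/2$.

By Chebyshev's inequality, $s/4\le\|\delta\|_0\le s$ except with probability $8/s\le\eta/2$. Under the prior conditioned on this event, the average power is at most $\gamma+\eta$. On the same event, $\|\delta\|\ge\sqrt s\,a/2$.

*Lower bound for general $\Lambda$.* Let $d=\min(\lfloor\Lambda\rfloor,s)$, $N'=\lfloor N/d\rfloor$ and $s'=\lfloor s/d\rfloor$. Repeat each asset of an independent $N'$-asset problem $d$ times, and fill the remaining positions with independent noise. The errors lie in $\mathcal G(\Lambda)$. The case just proved gives a lower bound of order $\sqrt d$ times (1) evaluated at $(N',s',1)$.

We have $ds'\ge s/2$ and $N'/s'\ge N/(2s)$. Put $\omega'=\sqrt{N'}/s'$. If $\Lambda\le s$, then $\omega'\ge\omega/2$, and the two rates compare term by term. If $\Lambda>s$, then $s'=1$ and $\omega\le N/s\le2\omega'^2$. In that case the term of order $2k$ in the original problem is at most a constant times the term of order $k$ in the reduced one. This proves (i).

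*Upper bound.* Use Algorithm 1 with $g=J=1$. Then $X_i=\theta_i+v\xi_i$, where $\xi\sim N(0,\mathbf R)$, $|\theta_i-\delta_i|\le B$, and $v\le C\tau$ is known. Let $k$ attain the minimum in (1), and put $h_k(x)=v^k\mathrm{He}_k(x/v)$. The identity
$$
h_k(\theta+v\xi)=\sum_{j=0}^k\binom kj\theta^{k-j}v^j\mathrm{He}_j(\xi)\tag{B.2}
$$
shows that $h_k(X_i)$ has mean $\theta_i^k$ and $L^2$ norm at most $(|\theta_i|+v\sqrt k)^k$.

Put $u=B+v\sqrt k$, $\Theta=NB^k+\sqrt{N\Lambda}\,u^k$ and $S=\sum_ih_k(X_i)$. Reject if $S>\gamma^{-1/2}\Theta$. Under $H_0$, (A.2) gives $ES^2\le\Theta^2$, so the test has level $\gamma$.

For the power, fix $L\ge8$ with $65/L^2\le\eta$, and let $\mathcal A=\{i:|\theta_i|\le Lu\}$. By (A.2), except with probability $L^{-2}$,
$$
\sum_{i\in\mathcal A}h_k(X_i)\ge\sum_{i\in\mathcal A}\theta_i^k-(L+1)^{k+1}\Theta.
$$
The zeros of $\mathrm{He}_k$ are real and lie in $[-2\sqrt k,2\sqrt k]$. For $i\notin\mathcal A$, it follows that $h_k(X_i)\ge(\theta_i/2)^k$ if $v|\xi_i|\le|\theta_i|/4$, and that $h_k(X_i)\ge-(4u)^k\ge-(\theta_i/2)^k$ always. The condition on $\xi_i$ fails with probability at most $16/L^2$. Except with probability $64/L^2$, the failures therefore carry at most a quarter of $\sum_{i\notin\mathcal A}\theta_i^k$.

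Write $a=\|\delta\|/\sqrt s\ge B$. With probability at least $1-\eta$,
$$
S\ge2^{-k-1}\sum_i\theta_i^k-(L+1)^{k+1}\Theta\ge2^{-k-1}s(a-B)^k-(L+1)^{k+1}\Theta.
$$
Taking $k$th roots shows that $a\ge B+C(\Theta/s)^{1/k}$ ensures rejection, with $C$ independent of $k$. Since $\omega\le N/s$,
$$
(\Theta/s)^{1/k}\le2B(N/s)^{1/k}+v\sqrt k\,\omega^{1/k}.
$$
This proves (ii). ∎

### B.4 Proof of Corollary 1

The lower bound follows from Theorem 3(i), since $\mathcal G(\Lambda)\subset\mathcal E(\Lambda)$. It remains to bound the minimum in (6) by $C\rho/\sqrt s$.

If $r<1/2$, then $b+\tau\sqrt{\log(eN)}\le Cb\le C\rho/\sqrt s$.

If $r>1/2$, choose an even $k_0\ge A/(r-1/2)$. Then
$$
b(N/s)^{1/k_0}\le C\tau s^{-1/k_0}\le C\tau\psi_{k_0}(\omega).
$$
Also, $\psi_k(\omega)$ is nondecreasing in $k$ and at most $\sqrt k\,\omega^{1/k}$. So each term of (1) with $k\le k_0$ dominates the corresponding term of (6). Each term with $k>k_0$ dominates a constant times the term of order $k_0$. ∎

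### B.5 Proof of Theorem 4

Since $sa_*^k\asymp Nb^k$, the assumptions imply $a_*/\tau\to0$, $b/a_*\to0$ and $s\to\infty$.

*Lower bound.* For small $y>0$, apply Lemma 3 with
$$
b_0=(1-y)b_*,\qquad a=(1-y)a_*,\qquad\varpi=(1-y)s/N.
$$
Since $\mathrm{Ch}_k(z)\le2^{k-1}z^k$ for $z\ge1$, we have $\varpi\,\mathrm{Ch}_k(a/b_0)/2\le1-y$. Hence $\varpi_0\ge y/2$ eventually. By (A.4),
$$
N\chi^2(P_1,P_0)\le C_y(s^2/N)(a_*/\tau)^{2k+4}\to0.
$$
With probability tending to one, $(1-2y)s\le\|\delta\|_0\le s$. Taking $y$ small relative to $x$ proves the lower bound.

*Upper bound.* Take the weights of Lemma 4 and put $B_*=(1+\eta)b_*$. The variables $X_i=\sum_tw_tY_{it}$ are independent $N(\theta_i,v^2)$, with $|\theta_i-\delta_i|\le B_*$ and $v\le C_\eta\tau$. Write $\mathrm{Ch}_k(z)=\sum_jc_jz^j$. With $h_j$ as in (B.2), define
$$
S=\sum_i\sum_{j\le k}c_jB_*^{-j}h_j(X_i),\qquad\text{so that}\qquad ES=\sum_i\mathrm{Ch}_k(\theta_i/B_*).
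$$
Reject if $S>(1+\eta)N$.

Let $Q=\sum_i(\theta_i/B_*)^k$. Eventually $B_*\le\tau$, and (B.2) gives
$$
\operatorname{Var}S\le CB_*^{-2k}\tau^2\sum_i(|\theta_i|+\tau)^{2k-2}\le CN(\tau/B_*)^{2k}+C(\tau/B_*)^2Q^{2-2/k}.
$$
Because $(\tau/B_*)^k=o(\sqrt N)$, this is $o\{(N+Q)^2\}$ uniformly in the coefficients. Under $H_0$ we have $Q\le N$ and $ES\le N$, so the size tends to zero.

Under the alternative,
$$
Q':=2^{k-1}\sum_i(\delta_i/B_*)^k\ge2N\Big(\frac{1+x}{1+\eta}\Big)^k,\qquad Q\le C(N+Q').
$$
For even $k$, $\mathrm{Ch}_k\ge-1$ on $\mathbb R$. Also $\mathrm{Ch}_k(z')\ge(1-\eta)2^{k-1}z^k-C_\eta$ whenever $|z'-z|\le1$. Thus $ES\ge(1-\eta)Q'-N-C_\eta s$, and
$$
S\ge\{1-\eta-o_P(1)\}Q'-N
$$
uniformly. For $\eta$ small relative to $x$, this exceeds $(1+\eta)N$ with probability tending to one. ∎

### B.6 Proof of Theorem 5

Put $b_0=b_*/2$, $\varpi=s/(2N)$ and $a=\min\{b_0\varpi^{-1/k}/4,\ \tau/\log N\}$. If $a\le b_0$, Lemma 2 proves the result directly. Otherwise Lemma 3 applies. Condition the alternative prior on $s/4\le\|\delta\|_0\le s$, an event of probability $1-o(1)$ on which (8) holds. It suffices to show that each component has average power at most $\gamma_j+o(1)$.

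(a) We have $\|\theta\|^2\le Nb_0^2+sa^2<Nb_*^2$. Rotate $\theta$ to the vector whose entries all equal $\|\theta\|/\sqrt N$. This preserves the joint law of the inner products. By Lemma 2, the rotated mean is produced by a null, so the power is at most $\gamma_j$.

(b) Replacing the entries $\pm a$ of $\theta$ by zero gives a null. So the remaining assets cause rejection with probability at most $\gamma_j$.

Let $p_0$ be the probability that a single asset with mean zero exceeds the critical value. Then $1-(1-p_0)^N\le\gamma_j$, so $p_0\le C/N$. As $a\le\tau$, the likelihood ratio of an asset with mean $\pm a$ has bounded moments of every fixed order. By Hölder's inequality, such an asset exceeds the critical value with probability at most $Cp_0^{1-\vartheta/2}$. These assets together contribute at most $CsN^{-1+\vartheta/2}\to0$.

(c) We may assume that $P$ has mean zero and variance one under $N(0,\sigma^2\mathbf I_T)$. Gaussian hypercontractivity states that the $L^8$ norm of a polynomial is at most a constant, depending only on its degree, times its $L^2$ norm (Janson, 1997, Chapter 5).

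Under either unconditioned prior, the single-asset likelihood ratio $\mathcal L$ relative to this Gaussian law satisfies $\|\mathcal L-1\|_{L^2}^2\le e^{a^2/\tau^2}-1\to0$. So under both mixtures the variables $P(Y_{i\cdot})$ are i.i.d., with variance tending to one and bounded fourth moment. Their means under the two mixtures are exactly equal, because $E\{P(Y_{i\cdot})\mid\theta_i\}$ is a polynomial in $\theta_i$ of degree at most $k+1$. By the Berry–Esseen theorem, the two distribution functions of $\sum_iP(Y_{i\cdot})$ differ uniformly by $o(1)$. The average power is therefore at most $\gamma_j+o(1)$.

A union bound over the components completes the proof. ∎
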